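\documentclass[12pt]{article}
\usepackage{amssymb, amsthm, amsmath}

\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\sN}{\mathsf N}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Capacity dependent oracle complexity of stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy subgradients are needed to minimize a Lipschitz convex
function on $\bR^d$ to accuracy $\epsilon$, when a minimizer has norm at most
$R$. Without noise, $\tilde O(d)$ queries suffice. Noise of variance $\sigma^2$
alone forces order $\sigma^2R^2/\epsilon^2$ queries. It has been asked whether
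the sum of these two costs is enough. We show that it is not: there are problems
for which the sum is $2d$, while every randomized algorithm needs
$\Omega(d^{8/7}/\log d)$ queries. We also improve the known upper bound
$\tilde O(d\sigma^2R^2/\epsilon^2+d)$ to
$\tilde O(\sigma^2R^2/\epsilon^2+d\sigma R/\epsilon+d)$. Both results have
dimension-free forms, in which $d$ is replaced by the capacity of an ellipsoid
containing the subgradients. If the oracle may return approximate subgradients
and the noise is spread over enough directions, our algorithm is optimal up to
logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the convex problem
\begin{gather}\label{model}
\min_{x\in\bR^d} f(x),
\end{gather}
where $f$ is Lipschitz and has a minimizer $x^*$ with Euclidean norm
$\|x^*\|\le R$. The function is accessible only through an oracle, which answers
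a query $x$ with
\begin{gather}\label{oracle}
G=g(x)+\xi .
\end{gather}
The noise $\xi$ is centered and is drawn afresh at each call, from a law that
may depend on $x$. The mean $g(x)$ is a $\gamma$-subgradient, that is,
\begin{gather}\label{subgrad}
f(y)\ge f(x)+\langle g(x),y-x\rangle-\gamma,\quad\mbox{for all }y\in\bR^d .
\end{gather}
The standard case is $\gamma=0$, and we then speak of \textit{exact}
subgradients. The goal is an \textit{$\epsilon$-minimizer}, a point $\hat x$
with $f(\hat x)-f(x^*)\le\epsilon$.

Two classical methods apply when $f$ is $L$-Lipschitz and
$\bE\|\xi\|^2\le\sigma^2$. Stochastic gradient descent uses
$O((L^2+\sigma^2)R^2/\epsilon^2)$ queries \cite{NY}. Its dependence on the noise
is optimal, but it pays polynomially for $L$. The center of gravity method uses
$O(d\log(LR/\epsilon))$ queries when there is no noise \cite{Levin,Newman}.
Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} raise the question whether one
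method can have both advantages, that is, whether
\begin{gather}\label{question}
\tilde O\left(\frac{\sigma^2R^2}{\epsilon^2}+d\right)
\end{gather}
queries always suffice. Here $\tilde O$ hides polylogarithmic factors in the
parameters. They prove (\ref{question}) for isotropic noise.

Our algorithm lets gradient steps and cuts act on a single probability measure.
Its parameters are $\nu,\eta,\Delta>0$, $p\in(0,1/2]$, and integers $b,T\ge1$.
It starts from $\mu_1=\mathcal N(0,\nu^2I)$ and sets
\begin{gather}\label{iteration}
d\mu_{t+1}(x)\propto e^{-V_t(x)}\,d\mu_t(x),\quad t=1,\ldots,T.
\end{gather}
To define $V_t$, let $z_t$ be the mean of $\mu_t$, and consider the seminorm
\begin{gather*}
w_t(y)=\int|\langle y,x-z_t\rangle|\,d\mu_t(x).
\end{gather*}
All queries of step $t$ are made at $z_t$. The first answer $G_t^0$ serves as a
test: we put $I_t=1$ if $w_t(G_t^0)\le\Delta$, and $I_t=0$ otherwise. An
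independent coin then selects one of two updates.
\begin{itemize}
\item A \textit{gradient step}, with probability $1-p$. We draw one more answer
$G_t$ and put $V_t(x)=\eta I_t\langle G_t,x-z_t\rangle$.
\item A \textit{cutting step}, with probability $p$. We draw $b$ more answers,
form their average $\bar G_t$, and put
$V_t(x)=\Delta^{-1}\max\{\langle\bar G_t,x-z_t\rangle,0\}$.
\end{itemize}
The output is
\begin{gather}\label{output}
\hat x=\sum_{t=1}^TI_tz_t\Big/\sum_{t=1}^TI_t,
\end{gather}
with $\hat x=0$ if the denominator vanishes. A gradient step is linear in the
new answer, so its noise averages out. A cutting step is not, and it needs a
batch. The saving arises because the cuts need only be accurate at the scale
$\Delta$, which can be much larger than $\epsilon$.

The present work answers question (\ref{question}) in the negative. Noise and
dimension interact, even when the noise is Gaussian with a fixed and known
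covariance. Algorithm (\ref{iteration}) shows that the interaction costs at most
$\tilde O(d\sigma R/\epsilon)$ queries. Our bounds depend on the dimension only
through the spectrum of an operator that controls the subgradients. For
approximate subgradients they match in a broad range of parameters. For exact
subgradients we do not determine the sharp interaction term: we show that the
power of $\sigma R/\epsilon$ multiplying $d$ lies between $2/7$ and $1$.

Section \ref{sec:main} states the results, and Section \ref{sec:discussion}
relates them to the literature. Section \ref{sec:decomposition} analyzes one
step of the algorithm. The upper bounds are proved in Section \ref{sec:upper}
and the lower bounds in Section \ref{sec:lower}. The facts we need about
log-concave measures are collected in the Appendix.

\section{Main Results}\label{sec:main}

Let $A$ be a positive semi-definite $d\times d$ matrix with eigenvalues
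$\lambda_1\ge\cdots\ge\lambda_d$. The symbols $c$ and $C$ denote positive
absolute constants, which may change from line to line.

\begin{assumption}[Regularity Condition]\label{a1}
The function $f$ is convex, has a minimizer $x^*$ with $\|x^*\|\le R$, and
satisfies
\begin{gather*}
|f(x)-f(y)|\le\|A^{1/2}(x-y)\|,\quad\mbox{for all }x,y\in\bR^d.
\end{gather*}
\end{assumption}

The choice $A=L^2I$ gives the usual class of $L$-Lipschitz functions.

\begin{assumption}[Moment Condition]\label{a2}
There are constants $0\le\tau\le\sigma$ such that, at every query point,
\begin{gather*}
\bE\|\xi\|^2\le\sigma^2\quad\mbox{and}\quad
\bE\langle\xi,y\rangle^2\le\tau^2\|y\|^2\mbox{ for all }y\in\bR^d.
\end{gather*}
\end{assumption}

When $\tau=\sigma$, the second inequality follows from the first.

Let $\sN$ be the least number of queries with which a randomized algorithm finds
an $\epsilon$-minimizer with probability at least $2/3$, for every function and
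oracle satisfying (\ref{subgrad}) and Assumptions \ref{a1} and \ref{a2}. The
algorithm may know $A,R,\sigma,\tau,\gamma,\epsilon$. It may query anywhere, and
its memory and computation are unrestricted.

We measure the capacity of $A$ at a scale $\Delta>0$ by
\begin{gather*}
k(\Delta)=\#\{i:\lambda_iR^2\ge i\Delta^2\},\qquad
D(\Delta)=\sum_{i=1}^{k(\Delta)}
\left(1+\log\frac{\lambda_iR^2}{i\Delta^2}\right).
\end{gather*}
The indices counted by $k(\Delta)$ form an initial segment. With
$\log_+=\max\{\log,0\}$ we have
\begin{gather}\label{kD}
k(\Delta)\le D(\Delta)\le k(\Delta)
\left(1+\log_+\frac{\lambda_1R^2}{\Delta^2}\right).
\end{gather}

\subsection{Upper Bounds}

\begin{thm}\label{thmUpper}
There is an absolute constant $c_0\in(0,1)$ with the following property. Take
Assumptions \ref{a1} and \ref{a2}, let $0\le\gamma\le c_0\epsilon$, and put
\begin{gather}\label{defEll}
\ell=\max\left\{1,\frac{\tau R}{\epsilon}\right\}.
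\end{gather}
With the parameters (\ref{params}) given in the proof, and with probability at
least $4/5$, Algorithm (\ref{iteration}) returns an $\epsilon$-minimizer after
at most
\begin{gather}\label{upper}
C\left(1+\frac{\sigma^2R^2}{\epsilon^2}+\ell\,D(\epsilon\sqrt\ell)\right)
\end{gather}
queries. In particular, $\sN$ is at most (\ref{upper}).
\end{thm}

The algorithm uses $A$ only through the number $D(\epsilon\sqrt\ell)$. Two
special cases follow.

\begin{cor}\label{corUpper}
Let $0\le\gamma\le c_0\epsilon$.
\begin{itemize}
\item[(a)] If $A=L^2I$, then
\begin{gather*}
\sN\le C\left[\frac{\sigma^2R^2}{\epsilon^2}
+d\left(1+\frac{\tau R}{\epsilon}\right)
\log\left(2+\frac{LR}{\epsilon}\right)\right].
\end{gather*}
\item[(b)] If $\Tr(A^s)\le1$ for some $s>0$, then in every dimension
\begin{gather*}
\sN\le C\left[1+\frac{\sigma^2R^2}{\epsilon^2}+\left(2+\frac1s\right)
\left(\frac R\epsilon\right)^{\frac{2s}{1+s}}
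\left(1+\frac{\tau R}{\epsilon}\right)^{\frac1{1+s}}\right].
\end{gather*}
\end{itemize}
\end{cor}

\subsection{Lower Bounds}

The next theorem shows that a product of a noise factor and a capacity factor
cannot be avoided, even with exact subgradients.

\begin{thm}\label{thmExact}
Let $\gamma=0$. Let $h\ge1$ be an integer and put $k=k(1200h^{3/2}\epsilon)$. If
\begin{gather*}
\frac{\tau R}{\epsilon}\ge256h^2,\qquad
\frac{\sigma R}{\epsilon}\ge6000h^{7/2},\qquad k\ge960h^3,
\end{gather*}
then
\begin{gather*}
\sN\ge\frac{hk}{15\log(3k)}.
\end{gather*}
The bound holds already for Gaussian noise with a fixed, known covariance.
\end{thm}

\begin{cor}\label{corExact}
Let $\gamma=0$, $\tau=\sigma$, and $A=L^2I$. If $LR/\epsilon\ge d$ and
$6000\le\sigma R/\epsilon\le\sqrt d$, then
\begin{gather*}
\sN\ge\frac{c\,d}{\log d}\left(\frac{\sigma R}{\epsilon}\right)^{2/7}.
\end{gather*}
\end{cor}

For $LR/\epsilon=d$ and $\sigma R/\epsilon=\sqrt d$, the bound (\ref{question})
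would be $\tilde O(d)$. Corollary \ref{corExact} gives
$\sN=\Omega(d^{8/7}/\log d)$. Hence (\ref{question}) is false in general.

When the subgradients may have an error that is a small fraction of $\epsilon$,
we obtain a bound that matches Theorem \ref{thmUpper}.

\begin{thm}\label{thmTight}
Let $\gamma=c_0\epsilon$ and $\tau>0$, and put
$r_0=\lfloor\sigma^2/\tau^2\rfloor$. Suppose that
\begin{gather}\label{tightCond}
r_0\le d,\qquad\lambda_{r_0}R^2\ge256\epsilon^2,\qquad
\frac{\sigma R}{\epsilon}\ge\left(\frac{\tau R}{\epsilon}\right)^2.
\end{gather}
Then, with $\ell$ from (\ref{defEll}) and $k=k(\epsilon\sqrt\ell)$,
\begin{gather*}
\sN+1\ge c\left(\frac{\sigma^2R^2}{\epsilon^2}+\frac{\ell k}{\log(2+k)}\right).
\end{gather*}
\end{thm}

The first two conditions in (\ref{tightCond}) say that $f$ may vary in as many
directions as the noise occupies. For $A=L^2I$ they hold whenever
$\sigma^2\le d\tau^2$ and $LR\ge16\epsilon$. The third is a real restriction: it
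asks the noise to be spread over at least $(\tau R/\epsilon)^2$ directions.
Under (\ref{tightCond}), and for every spectrum, (\ref{kD}) shows that
(\ref{upper}) is the oracle complexity for $\gamma=c_0\epsilon$, up to two
logarithmic factors.

\section{Comparisons and Discussions}\label{sec:discussion}

The noiseless problem has a long history. Nemirovski and Yudin \cite{NY} and
Braun, Guzm\'an and Pokutta \cite{BGP} give lower bounds for Lipschitz classes,
and the recent preprint \cite{AllDim} gives matching bounds in all dimensions.
Gains from spectral decay are obtained by Liu et al.\ \cite{Liu} for quadratic
and Hessian-Lipschitz objectives. Karmarkar, O'Carroll and Sidford \cite{KOS}
obtain related gains for matrix games. Our contribution concerns the effect of
noise.

The closest work is \cite{MOSZ}. It proves the bound
$\tilde O(\sigma_I^2R^2/\epsilon^2+d)$ when the noise is at most
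$\sigma_I/\sqrt d$ in each direction with high probability. For noise of size
$\tau$ in each direction, this reads $\tilde O(d\tau^2R^2/\epsilon^2+d)$. Under
a variance bound alone, the best earlier results known to us are that of
stochastic gradient descent and the cutting plane bound
$\tilde O(d\sigma^2R^2/\epsilon^2+d)$; see \cite{MOSZ}.

Theorem \ref{thmUpper} improves on these results in three ways. First, the
factor that multiplies $d$ is linear in $\tau R/\epsilon$ instead of quadratic.
In the example after Corollary \ref{corExact}, both earlier bounds are of order
$d^2$, while
\begin{gather*}
c\,d^{8/7}/\log d\le\sN\le C\,d^{3/2}\log d .
\end{gather*}
Second, only second moments of the noise are needed. If $\tau^2\le\sigma^2/d$,
then $2d\tau R/\epsilon\le\sigma^2R^2/\epsilon^2+d$, so Corollary
\ref{corUpper}(a) gives (\ref{question}) with no tail condition. Third, the
dimension is replaced by a capacity. Since $D(\Delta)\le2\lambda_1R^2/\Delta^2$
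by (\ref{logsum}) below, the bound (\ref{upper}) is never worse in order than
that of stochastic gradient descent.

\begin{remark}
Let $f(x)=\bE[\phi(\langle x,X\rangle,Y)]$, where the loss $\phi$ is convex and
$1$-Lipschitz in its first argument, as the hinge and pinball losses are.
Suppose that $\|X\|\le1$ and that $f$ has a minimizer in the unit ball. Then
Assumption \ref{a1} holds with $A=\bE[XX^\top]$, and $\Tr(A)\le1$. If each round
supplies only the average subgradient of $M$ fresh examples, we may take
$\sigma=\tau=M^{-1/2}$. For $\epsilon\le1$, Corollary \ref{corUpper}(b) bounds
the number of rounds by
\begin{gather*}
O\left(M^{-1}\epsilon^{-2}+M^{-1/4}\epsilon^{-3/2}+\epsilon^{-1}\right).
\end{gather*}
With $M=\lceil\epsilon^{-2/3}\rceil$ this is $O(\epsilon^{-4/3})$ rounds and
$O(\epsilon^{-2})$ examples, in any dimension. The guarantee of stochastic
gradient descent is $O(\epsilon^{-2})$ rounds for every $M$.
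\end{remark}

\begin{remark}
We count oracle calls only. Algorithm (\ref{iteration}) evaluates integrals of a
log-concave density exactly, and we make no claim about its running time.
\end{remark}

Several ingredients of the proofs are borrowed. Gradient steps alone give
exponential weights with a Gaussian prior, which is gradient descent
\cite{HEK}. Cutting steps are a softened form of the center of gravity method.
Comparison with a Gaussian centered at $x^*$ follows Kakade and Ng \cite{KN}.
From Guo, Guo and Shi \cite{GGS} we take the trace form of the capacity
condition in Corollary \ref{corUpper}(b). We also use their device of
controlling an iterate-dependent noise term by a coarse bound proved by
induction \cite[Proposition 11]{GGS}.

Our hard function is the maximum of a random wall and a chain. This form was
introduced by Marsden, Sharan, Sidford and Valiant \cite{MSSV} for memory lower
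bounds, and chains with decreasing offsets go back to Nemirovski \cite{Nem}.
Here the wall is hidden by noise rather than by lack of memory. The chain lives
in few coordinates, so that noise of small total variance can hide the wall.
Lemma \ref{lemReach} is a rank estimate in the spirit of \cite{Alon}.

\section{Error Decomposition}\label{sec:decomposition}

Every $V_t$ is convex, so Lemma \ref{lemTech} in the Appendix applies to each
$\mu_t$. Let $K\ge16$ be the absolute constant of that lemma. Fix a positive
definite matrix $S\preceq\nu^2I$ and put
\begin{gather*}
Q=\mathcal N(x^*,S),\qquad\Psi_t=\mathrm{KL}(Q\,\|\,\mu_t),\qquad
\alpha^2=\|S^{1/2}AS^{1/2}\|_{\mathsf{op}}.
\end{gather*}
By (\ref{iteration}),
\begin{gather}\label{increment}
\Psi_{t+1}-\Psi_t=\int V_t\,dQ+\log\int e^{-V_t}d\mu_t .
\end{gather}
The variational formula for relative entropy and Lemma \ref{lemTech}(a) give
\begin{gather}\label{distance}
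\Psi_t\ge\sup_y\left(\langle y,x^*-z_t\rangle-\frac{\nu^2\|y\|^2}2\right)
=\frac{\|x^*-z_t\|^2}{2\nu^2}.
\end{gather}
Write $\mathcal E_t=f(z_t)-f(x^*)$, and let $\bE_t$ denote expectation given
the first $t-1$ steps.

\begin{prop}\label{propStep}
Take Assumptions \ref{a1} and \ref{a2}, and suppose $2\eta\Delta\le1/K$. Then
\begin{align}
\bE_t[\Psi_{t+1}]\le\Psi_t&-\frac\eta2\,\bE_t[I_t]\,\mathcal E_t
-\frac pK\,\bE_t[1-I_t]\nonumber\\
&+\left(\eta\gamma+2K\eta^2\Delta^2+2\eta^2\nu^2\sigma^2\right)\nonumber\\
&+\frac p\Delta\left(\gamma+\alpha+2\nu\sigma
+\frac{\tau\|x^*-z_t\|}{\sqrt b}\right).\label{step}
\end{align}
\end{prop}

\begin{proof}
Put $g=g(z_t)$. By (\ref{subgrad}),
\begin{gather}\label{valid}
\langle g,x^*-z_t\rangle\le\gamma-\mathcal E_t .
\end{gather}
By (\ref{subgrad}) and Assumption \ref{a1},
$\langle g,y\rangle\le\|A^{1/2}y\|+\gamma$ for all $y$. Scaling $y$ removes
$\gamma$. Hence $gg^\top\preceq A$, and $\langle Sg,g\rangle\le\alpha^2$.

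Consider first a gradient step. Given the past, $G_t$ is independent of $I_t$.
So the first term of (\ref{increment}) has mean
\begin{gather*}
\eta\,\bE_t[I_t]\langle g,x^*-z_t\rangle
\le\eta\gamma-\eta\,\bE_t[I_t]\,\mathcal E_t .
\end{gather*}
The second term vanishes if $I_t=0$. If $I_t=1$, then
$w_t(2\eta G_t^0)\le2\eta\Delta\le1/K$. We write $G_t=G_t^0+(G_t-G_t^0)$ and
apply the Cauchy--Schwarz inequality. Parts (b) and (a) of Lemma \ref{lemTech}
then give
\begin{align*}
\log\int e^{-V_t}d\mu_t
&\le\frac12\log\int e^{-2\eta\langle G_t^0,x-z_t\rangle}d\mu_t
+\frac12\log\int e^{-2\eta\langle G_t-G_t^0,x-z_t\rangle}d\mu_t\\
&\le2K\eta^2\Delta^2+\eta^2\nu^2\|G_t-G_t^0\|^2 .
\end{align*}
Since $\bE_t\|G_t-G_t^0\|^2\le2\sigma^2$, the mean increment of $\Psi_t$ in a
gradient step is at most
\begin{gather}\label{softInc}
-\eta\,\bE_t[I_t]\,\mathcal E_t+\eta\gamma+2K\eta^2\Delta^2
+2\eta^2\nu^2\sigma^2 .
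\end{gather}

Consider next a cutting step, and put $\bar\xi=\bar G_t-g$. By (\ref{valid}),
\begin{gather*}
\Delta V_t(x)\le\gamma+|\langle g,x-x^*\rangle|+|\langle\bar\xi,x-x^*\rangle|
+|\langle\bar\xi,x^*-z_t\rangle| .
\end{gather*}
We integrate against $Q$ and use Assumption \ref{a2} to get
\begin{gather*}
\bE_t\int V_t\,dQ\le\frac1\Delta\left(\gamma+\alpha+\nu\sigma
+\frac{\tau\|x^*-z_t\|}{\sqrt b}\right).
\end{gather*}
By Lemma \ref{lemTech}(a),
$w_t(\bar G_t)\ge w_t(G_t^0)-\nu\|\bar G_t-G_t^0\|$. So Lemma \ref{lemTech}(c)
gives
\begin{gather*}
\log\int e^{-V_t}d\mu_t\le-\frac1K\min\left\{\frac{w_t(\bar G_t)}\Delta,1\right\}
\le-\frac{1-I_t}K+\frac{\nu\|\bar G_t-G_t^0\|}{K\Delta}.
\end{gather*}
The last term has mean at most $2\nu\sigma/(K\Delta)\le\nu\sigma/\Delta$. The
mean increment in a cutting step is therefore at most
\begin{gather}\label{hardInc}
-\frac{\bE_t[1-I_t]}K+\frac1\Delta\left(\gamma+\alpha+2\nu\sigma
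+\frac{\tau\|x^*-z_t\|}{\sqrt b}\right).
\end{gather}
Averaging (\ref{softInc}) and (\ref{hardInc}) with the weights $1-p\in[1/2,1]$
and $p$ yields (\ref{step}).
\end{proof}

\section{Bounding the Complexity from Above}\label{sec:upper}

We now choose the parameters. Let $c_0=1/(280K)$, and set
\begin{gather}
\Delta=\epsilon\sqrt\ell,\qquad
n=\frac1{c_0^2}\left(1+D(\Delta)+\frac{\sigma^2R^2}{\Delta^2}\right),\qquad
\nu=\frac R{\sqrt n},\nonumber\\
p=\frac{c_0}\ell,\qquad\eta=\frac{2p}{K\epsilon},\qquad
b=\left\lceil\frac\ell{c_0^2}\right\rceil,\qquad
T=\left\lceil\frac n{pc_0}\right\rceil.\label{params}
\end{gather}
Note that $n\le Tpc_0\le2n$. Let $S$ have the eigenvectors of $A$ and the
eigenvalues $\min\{\nu^2,c_0^2\Delta^2/\lambda_i\}$, read as $\nu^2$ when
$\lambda_i=0$. Define the nonnegative variables
\begin{gather*}
\rho_t=I_t\,\mathcal E_t/\epsilon+(1-I_t).
\end{gather*}

\subsection{A Coarse Estimate}

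The noise term in (\ref{step}) grows with $\|x^*-z_t\|$, and the algorithm has
no projection step. So we first show that this distance stays bounded in mean.

\begin{prop}\label{propCoarse}
Under the conditions of Theorem \ref{thmUpper}, we have $\Psi_1\le n$ and, for
$1\le t\le T$,
\begin{gather}\label{recursion}
\bE\|x^*-z_t\|\le8R,\qquad
\bE\Psi_{t+1}+\frac pK\,\bE\rho_t\le\bE\Psi_t+13pc_0 .
\end{gather}
\end{prop}

\begin{proof}
Since $S\preceq\nu^2I$, the formula for the relative entropy of two Gaussians
gives
\begin{gather*}
\Psi_1\le\frac{\|x^*\|^2}{2\nu^2}
+\frac12\sum_{i=1}^d\log_+\frac{\lambda_iR^2}{nc_0^2\Delta^2}.
\end{gather*}
Write $k=k(\Delta)$, so that $nc_0^2\ge k+1$. For $i>k$ we have
$\lambda_iR^2<(k+1)\Delta^2$, and the summand vanishes. For $i\le k$ it is at
most $\log(\lambda_iR^2/(i\Delta^2))$. Hence $\Psi_1\le n/2+D(\Delta)/2\le n$.

Next we evaluate (\ref{step}). It applies because
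$2\eta\Delta=4c_0/(K\sqrt\ell)\le1/K$. Each of $\gamma$, $\alpha$, $\nu\sigma$
and $\tau R/\sqrt b$ is at most $c_0\Delta$. Moreover,
\begin{gather*}
\eta\gamma+2K\eta^2\Delta^2+2\eta^2\nu^2\sigma^2
\le\frac{2pc_0}K+3K\eta^2\Delta^2=\frac{14pc_0}K\le pc_0 .
\end{gather*}
As $\eta/2=p/(K\epsilon)$, taking expectations in (\ref{step}) gives
\begin{gather}\label{preRecursion}
\bE\Psi_{t+1}+\frac pK\,\bE\rho_t
\le\bE\Psi_t+pc_0\left(5+\frac{\bE\|x^*-z_t\|}R\right).
\end{gather}

We prove by induction that $\bE\Psi_t\le32n$. This holds for $t=1$. Suppose that
it holds for all indices up to some $t\le T$. By (\ref{distance}),
$\bE\|x^*-z_i\|\le(64\nu^2n)^{1/2}=8R$ for $i\le t$. So (\ref{preRecursion})
implies (\ref{recursion}) for these indices. Summing them gives
$\bE\Psi_{t+1}\le n+13Tpc_0\le27n$, which closes the induction.
\end{proof}

\subsection{Analysis of the Output}

\begin{proof}[Proof of Theorem \ref{thmUpper}]
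We sum (\ref{recursion}) over $t$ and use $\Psi_{T+1}\ge0$. This gives
\begin{gather*}
\sum_{t=1}^T\bE\rho_t\le\frac Kp(n+13Tpc_0)\le14Kc_0T=\frac T{20}.
\end{gather*}
By Markov's inequality, $\sum_t\rho_t<T/2$ with probability at least $9/10$. On
this event, $\sum_tI_t>T/2$ and $\sum_tI_t\mathcal E_t<\epsilon T/2$. By
convexity, the output (\ref{output}) is then an $\epsilon$-minimizer.

The expected number of queries is at most
\begin{gather*}
T(2+pb)\le Cn\ell
\le C\left(\ell+\ell D(\Delta)+\frac{\sigma^2R^2}{\epsilon^2}\right),
\end{gather*}
and $\ell\le1+\sigma^2R^2/\epsilon^2$ because $\tau\le\sigma$. The number of
queries exceeds ten times this bound with probability at most $1/10$. Stopping
the algorithm at that budget gives the claim about $\sN$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corUpper}]
Part (a) follows from (\ref{kD}) and $k(\Delta)\le d$. For part (b), note that
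for any $y>0$,
\begin{gather}\label{logsum}
\sum_{1\le i\le y}\log\frac yi\le\int_0^y\log\frac yt\,dt=y .
\end{gather}
The condition $\Tr(A^s)\le1$ implies $\lambda_i\le i^{-1/s}$. With
$y=(R/\Delta)^{2s/(1+s)}$ we get $\lambda_iR^2/(i\Delta^2)\le(y/i)^{1+1/s}$.
Hence $k(\Delta)\le y$ and $D(\Delta)\le(2+1/s)y$. It remains to substitute
$\Delta=\epsilon\sqrt\ell$.
\end{proof}

\section{Bounding the Complexity from Below}\label{sec:lower}

The hard function has two groups of variables, a short vector $u$ and a long
vector $v$. A chain of $h$ stages in $u$ can be seen only near the subspace
$v=Bu$, where $B$ is a random matrix. To finish the chain, an algorithm must
come close to this subspace in about $h$ independent directions. Noise in the
$u$ coordinates prevents it from reading the rows of $B$, so each direction
costs nearly as many queries as there are coordinates in $v$.

\subsection{Analysis with General Parameters}

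Fix an integer $h\ge1$ and numbers $\theta,\delta$ in one of two settings.
\begin{itemize}
\item The \textit{exact} setting: $\theta=1/(4h)$ and $\delta=2\theta$.
\item The \textit{approximate} setting: $0<\theta\le1/4$ and $\delta=0$.
\end{itemize}
In both, $2\theta+(h-1)\delta\le1/2$. Put
\begin{gather*}
q=\lceil120h/\theta\rceil,\qquad r=hq,\qquad\beta=8/\theta,
\end{gather*}
and let $m\ge r$ be an integer. In particular $m\ge480$. The variables are
$v\in\bR^m$ and $u\in\bR^r$. We split $u$ into blocks $u_1,\ldots,u_h\in\bR^q$,
with entries $u_{j,i}$.

Let $\pi_1,\ldots,\pi_h$ be uniform on $\{1,\ldots,q\}$. Let $B$ be an
$m\times r$ matrix with $\mathcal N(0,\beta^2)$ entries and rows $B_i$. All
these variables are independent. Define $\varphi(u,v)$ as the maximum of the
following $2m+h+1$ convex \textit{pieces}:
\begin{align*}
W(u)&=\max\left\{-\theta^{-1}\min_{j,i}u_{j,i},\ \max_j\|u_j\|_1-1\right\},\\
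P_i^{\pm}(u,v)&=\pm(v_i-\langle B_i,u\rangle),\qquad i=1,\ldots,m,\\
F_j(u)&=1-\theta-(j-1)\delta-u_{j,\pi_j},\qquad j=1,\ldots,h.
\end{align*}
We call $W$ and the $P_i^\pm$ \textit{walls}. A point is \textit{feasible} if
all walls are at most $1$ there. It \textit{passes stage $j$} if
$u_{j,\pi_j}\ge\theta$.

The oracle first selects a piece. At an infeasible point it selects the largest
wall. At a feasible point, let $j$ be the first stage that is not passed, or
$j=h$ if all are passed. The oracle then selects the largest among the walls and
$F_1,\ldots,F_j$. Ties are broken in a fixed order. It returns a subgradient of
the selected piece, chosen for $W$ by a fixed rule, and adds
$\mathcal N(0,h\beta^2I_r)$ noise to the $u$ coordinates.

\begin{lem}\label{lemBasic}
Let $u^*$ have entries $u^*_{j,\pi_j}=1$ and zeros elsewhere.
\begin{itemize}
\item[(a)] The minimum of $\varphi$ is $0$, and it is attained at $(u^*,Bu^*)$.
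\item[(b)] A point with $\varphi\le1/2$ is feasible and passes all stages.
\item[(c)] The mean answer is a $(2\theta-\delta)$-subgradient of $\varphi$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\varphi\ge\max\{P_1^+,P_1^-\}\ge0$, and every piece is at most $0$ at
$(u^*,Bu^*)$. This proves (a). If $\varphi\le1/2$, the point is feasible, and
$F_j\le1/2$ gives $u_{j,\pi_j}\ge1/2-\theta-(j-1)\delta\ge\theta$. This proves
(b).

For (c), it suffices to show that the selected piece is within $2\theta-\delta$
of $\varphi$ at the query. Let $M$ be the largest wall value, so that
$-u_{j,i}\le\theta M$ for all $j,i$. If $M>1$, then
$F_j\le1-\theta+\theta M<M$ for all $j$, and the selected piece is the largest
one. Now let $M\le1$. If all stages are passed, no piece is omitted. Otherwise
let $j$ be the first stage that is not passed. Then
$F_j>1-2\theta-(j-1)\delta$, while each omitted piece is at most $1-j\delta$.
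The difference is less than $2\theta-\delta$.
\end{proof}

The next lemma says that a subspace of low dimension is unlikely to help with a
new stage.

\begin{lem}\label{lemReach}
Let $U\subset\bR^q$ be a subspace of dimension at most $h$. Call a coordinate
$i$ reachable from $U$ if there is $y\in\bR^q$ with
\begin{gather*}
\|y\|_1\le2,\qquad y_i\ge\theta,\qquad\mathrm{dist}(y,U)\le\theta/2 .
\end{gather*}
Then at most $12h/\theta\le q/10$ coordinates are reachable.
\end{lem}

\begin{proof}
Suppose that $n\ge1$ coordinates are reachable. Choose a witness $y$ for each,
restrict it to the reachable coordinates, and use these vectors as the rows of
an $n\times n$ matrix. The absolute values of its entries sum to at most $2n$.
So $n'\ge n/2$ of its columns have $\ell_1$ norm at most $4$. Let $Y$ be the
principal submatrix on these $n'$ indices. Its diagonal entries are at least
$\theta$, and Schur's test gives $\|Y\|_{\mathsf{op}}\le\sqrt{2\cdot4}<3$.

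Let $\Pi$ be the orthogonal projection of $\bR^{n'}$ onto the restriction of $U$
to the same indices. It has rank at most $h$, and each row of $Y(I-\Pi)$ has
Euclidean norm at most $\theta/2$. Therefore
\begin{gather*}
n'\theta\le\Tr(Y)=\Tr(Y\Pi)+\Tr(Y(I-\Pi))\le3h+n'\theta/2 .
\end{gather*}
This gives $n\le2n'\le12h/\theta$.
\end{proof}

\begin{prop}\label{propHard}
Let a randomized algorithm make $T\le mh/(4\log(6m))$ queries to this oracle.
The probability that some query satisfies $\varphi\le1/2$ is at most $1/4$.
\end{prop}

\begin{proof}
We condition on the internal randomness of the algorithm, and so take it to be
deterministic. Denote its queries by $(u^{(t)},v^{(t)})$. Put
$J=\lceil h/2\rceil$. Call a set of $J$ times \textit{separated} if, for each
time $t$ in the set, $u^{(t)}$ has distance more than $\theta/2$ from the span
of the vectors $u^{(t')}$ at the earlier times $t'$ in the set. Let $\Omega$ be
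the event that there is a separated set at whose times
$\|v^{(t)}-Bu^{(t)}\|_\infty\le1$.

\textit{Step 1: success usually implies $\Omega$.} Let $t_j$ be the first time
at which the query is feasible and passes stages $1,\ldots,j$. Put $t_j=\infty$
if there is no such time, and $t_0=0$. When $t_{j-1}<\infty$, let $U_j$ be the
span of $u^{(t_1)},\ldots,u^{(t_{j-1})}$. Call stage $j$ \textit{bad} if
$t_{j-1}<\infty$ and $\pi_j$ is reachable from the projection of $U_j$ onto
block $j$.

Every query before time $t_{j-1}$ is infeasible or fails one of the stages
$1,\ldots,j-1$. Its answer is thus determined by $B$, the noise, and
$\pi_1,\ldots,\pi_{j-1}$. The same variables decide whether a given query is
feasible and passes those stages. So they determine the event
$\{t_{j-1}<\infty\}$ and the space $U_j$. They are independent of $\pi_j$, and
by Lemma \ref{lemReach} stage $j$ is bad with probability at most $1/10$. By
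Markov's inequality, the probability that at least $h/2$ stages are bad is at
most $1/5$.

Suppose that some query has $\varphi\le1/2$ and that fewer than $h/2$ stages are
bad. By Lemma \ref{lemBasic}(b), $t_1\le\cdots\le t_h<\infty$. Block $j$ of
$u^{(t_j)}$ has $\ell_1$ norm at most $2$, and its entry $\pi_j$ is at least
$\theta$. If stage $j$ is not bad, it follows that
$\mathrm{dist}(u^{(t_j)},U_j)>\theta/2$. The times $t_j$ of $J$ such stages are
therefore distinct and separated, and $\Omega$ occurs.

\textit{Step 2: $\Omega$ is unlikely.} There are at most $3m$ pieces. Fix a
sequence $\omega$ of $T$ piece labels. In the \textit{virtual run} of $\omega$,
query $t$ is answered with the noisy subgradient of piece $\omega_t$, whether or
not the oracle would select that piece. The same noise variables are used in all
runs. The real run coincides with the virtual run of its own sequence of
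selected pieces.

Let $n_i$ be the number of times that $\omega$ names $P_i^+$ or $P_i^-$. The
answers in the virtual run depend on $B$ only through $n_i$ observations of each
row $B_i$, with independent $\mathcal N(0,h\beta^2I_r)$ errors. Condition on
these observations, on $\pi$, and on the noise at the other times. The virtual
queries are then fixed. The rows $B_i$ are independent Gaussian vectors with
covariances $\beta_i^2I_r$, where
\begin{gather*}
\beta_i^{-2}=\beta^{-2}(1+n_i/h).
\end{gather*}
Since $\sum_in_i\le T\le mh$, the inequality of arithmetic and geometric means
gives $\prod_i\beta_i^{-1}\le(\sqrt2/\beta)^m$.

Fix a separated set of times in the virtual run. At each of its times, the
variable $\langle B_i,u^{(t)}\rangle$ is Gaussian with standard deviation at
least $\beta_i\theta/2$, given its values at the earlier times of the set. So
it lies within distance $1$ of $v_i^{(t)}$ with conditional probability at most
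$2/(\beta_i\theta)$. All $mJ$ of these inequalities hold with probability at
most
\begin{gather*}
\prod_{i=1}^m\left(\frac2{\beta_i\theta}\right)^J
\le\left(\frac{2\sqrt2}{\beta\theta}\right)^{mJ}\le e^{-mh/2}.
\end{gather*}
A union bound over at most $(3m)^T$ sequences $\omega$ and $2^T$ sets of times
gives
\begin{gather*}
\mathbb P(\Omega)\le(6m)^Te^{-mh/2}\le e^{-mh/4}<1/20 .
\end{gather*}
Together with Step 1, this proves the proposition.
\end{proof}

It remains to rescale $\varphi$ so that Assumptions \ref{a1} and \ref{a2} hold.

\begin{thm}\label{thmGeneral}
Take the exact setting with any $\gamma\ge0$, or the approximate setting with
$\gamma\ge8\theta\epsilon$. Put
\begin{gather*}
\tau_0=\frac{64h\epsilon}{\theta R},\qquad
\Delta_0=\frac{300\sqrt h\,\epsilon}\theta .
\end{gather*}
Suppose that $\tau\ge\tau_0$ and $\sigma^2\ge r\tau_0^2$. Then for any integer
$k$ with $2r\le k\le k(\Delta_0)$,
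\begin{gather*}
\sN\ge\frac{hk}{15\log(3k)}.
\end{gather*}
\end{thm}

\begin{proof}
Let $m=\lfloor k/2\rfloor$, $a=R/(2\sqrt h)$ and $a'=a/(\beta\sqrt{10m})$. In an
eigenbasis of $A$, write the first $r+m\le k$ coordinates of $x$ as $(au,a'v)$,
and define $f(x)=4\epsilon\,\varphi(u,v)$. The chain rule turns the oracle for
$\varphi$ into an equivalent oracle for $f$. By Lemma \ref{lemBasic}(c), it
satisfies (\ref{subgrad}). Its noise occupies $r$ coordinates, each with
standard deviation $(4\epsilon/a)\beta\sqrt h=\tau_0$. So Assumption \ref{a2}
holds.

Call $B$ \textit{regular} if $\|Bu^*\|^2\le30mh\beta^2$ and
$\max_i\|B_i\|^2\le10m\beta^2$. The first inequality fails with probability at
most $1/30$, by Markov's inequality. Since
$\bE\exp(\|B_i\|^2/(4\beta^2))=2^{r/2}$ and $r\le m$, the second fails with
probability at most $me^{-2m}$. So $B$ is regular with probability at least
$0.96$.

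For regular $B$, the minimizer of Lemma \ref{lemBasic}(a) has squared norm at
most $R^2/4+3R^2/4=R^2$ in the $x$ coordinates. The pieces $W$ and $F_j$ are
Lipschitz in $u$ with constant $\max\{\theta^{-1},\sqrt q\}\le\beta\sqrt{20m}$.
Together with the bound on $\|B_i\|$, this shows that $f$ is Lipschitz with
constant
\begin{gather*}
L_0=\frac{4\epsilon}a\,\beta\sqrt{20m}\le\frac{\sqrt m\,\Delta_0}R
\le\sqrt{\lambda_k}.
\end{gather*}
As $f$ depends only on the first $k$ coordinates, Assumption \ref{a1} holds.

Take an algorithm that attains $\sN$, and count its output as one more query. It
finds a point with $\varphi\le1/4$ with probability at least
$0.96\cdot2/3>1/4$. By Proposition \ref{propHard}, $\sN+1>mh/(4\log(6m))$. The
right-hand side exceeds $5$, so $\sN\ge mh/(5\log(6m))$. Finally,
$k/3\le m\le k/2$.
\end{proof}

\subsection{Analysis with Exact and Approximate Subgradients}

\begin{proof}[Proof of Theorem \ref{thmExact}]
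In the exact setting we have $r=480h^3$, $\tau_0=256h^2\epsilon/R$ and
$\Delta_0=1200h^{3/2}\epsilon$. Also $\sqrt r\,\tau_0\le6000h^{7/2}\epsilon/R$.
So Theorem \ref{thmGeneral} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corExact}]
Let $h=\lfloor(\sigma R/(6000\epsilon))^{2/7}\rfloor\ge1$. The two noise
conditions of Theorem \ref{thmExact} hold. Moreover,
$d\ge6000^2h^7\ge1200^2h^3$. Hence
$L^2R^2\ge d^2\epsilon^2\ge d\,(1200h^{3/2}\epsilon)^2$, which means that
$k=d\ge960h^3$.
\end{proof}

\begin{remark}
Theorem \ref{thmExact} remains true if $f$ must be differentiable. Take the
polyhedral function $f$ above, with regular $B$. Let $y$ be uniform in the ball
of radius $\epsilon/(8L_0)$. Let $f_\kappa$ be the convolution of
$\max\{f(\cdot+y),\epsilon/2\}$ with a smooth even density supported in the ball
of radius $\kappa\le\epsilon/(8L_0)$. Then $f_\kappa$ is smooth, is minimized at
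$x^*$, and satisfies Assumption \ref{a1}. Each of its $\epsilon$-minimizers $x$
has $f(x+y)\le2\epsilon$.

Fix $f$, the noise, and the randomness of the algorithm. When the answers are
noisy gradients of affine pieces of $f$, only finitely many queries are
possible, and they do not depend on $y$. As $\kappa\to0$, the probability that
one of them, shifted by $y$, lies within $\kappa$ of a kink of $f$ tends to
zero. Outside this event, the run on $f_\kappa$ agrees with a run on $f$ with
shifted queries, up to the first query with $f\le2\epsilon$. Proposition
\ref{propHard} bounds the probability of such a query by $1/4$, and the proof
ends as before.
\end{remark}

For Theorem \ref{thmTight} we also need two bounds of classical type \cite{NY}.
We prove them in the form required here.

\begin{lem}\label{lemClassical}
The following hold for every $\gamma\ge0$.
\begin{itemize}
\item[(a)] If $k=k(2\epsilon)\ge1$, then $\sN\ge k/(4\log(2k))$.
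\item[(b)] If $\tau>0$ and the first two conditions in (\ref{tightCond}) hold,
then $\sN\ge c\,\sigma^2R^2/\epsilon^2$.
\end{itemize}
\end{lem}

\begin{proof}
We work in an eigenbasis of $A$. For (a), let $x^*$ be uniform on
$\{\pm R/\sqrt k\}^k$, padded with zeros, and let
$f(x)=\sqrt{\lambda_k}\max_{i\le k}|x_i-x_i^*|$. A noiseless oracle for $f$
needs only $2k$ different answers. Since $\sqrt{\lambda_k}R/\sqrt k\ge2\epsilon$,
an $\epsilon$-minimizer determines $x^*$. So $(2k)^{\sN}2^{-k}\ge2/3$, which
gives (a).

For (b), let $\zeta\in\bR^{r_0}$ have independent entries, uniform on
$\{\pm\zeta_0\}$, where $\zeta_0=8\epsilon/(R\sqrt{r_0})$. Let $x'$ consist of
the first $r_0$ coordinates of $x$, and put
\begin{gather*}
f(x)=-\langle\zeta,x'\rangle+\frac{8\epsilon}R\max\{\|x'\|-R,0\}.
\end{gather*}
This function satisfies Assumption \ref{a1}, and its minimum is $-8\epsilon$.
Add $\mathcal N(0,\tau^2I_{r_0})$ noise to its subgradients. After a known term
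is removed, the answers are $\sN$ independent Gaussian observations of $-\zeta$.
The posterior mean of $\zeta_i$ is $\zeta_0\tanh Z_i$, where
$\bE Z_i^2=\chi+\chi^2$ and $\chi=\sN\zeta_0^2/\tau^2$.

Let $\bar x$ be the projection of $\hat x'$ onto the ball of radius $R$. This
projection does not increase $f$. Hence $\langle\zeta,\bar x\rangle\ge7\epsilon$
on success, and $\langle\zeta,\bar x\rangle\ge-8\epsilon$ always. Using
$|\tanh Z_i|\le|Z_i|$, we get
\begin{gather*}
2\epsilon\le\bE\langle\zeta,\bar x\rangle\le8\epsilon\sqrt{\chi+\chi^2}.
\end{gather*}
So $\chi\ge1/17$, and (b) follows from $r_0\tau^2\ge\sigma^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmTight}]
Lemma \ref{lemClassical}(b) gives the term $\sigma^2R^2/\epsilon^2$. For the
other term, we use the approximate setting with
\begin{gather*}
\theta=c_0/8,\qquad c_1=(\theta/300)^2,\qquad h=\lfloor c_1\ell\rfloor .
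\end{gather*}

Suppose first that $h=0$, so that $\ell<1/c_1$. For $i\le k(\epsilon)/4$ we have
$\lambda_iR^2\ge k(\epsilon)\epsilon^2\ge4i\epsilon^2$. Hence
$k(2\epsilon)\ge\lfloor k(\epsilon)/4\rfloor\ge\lfloor k/4\rfloor$, and Lemma
\ref{lemClassical}(a) gives the claim.

Now let $h\ge1$. Then $\ell=\tau R/\epsilon$ and $h\ge c_1\ell/2$. The third
condition in (\ref{tightCond}) reads $\sigma\ge\ell\tau$. If $k<\ell^2$, then
$\ell k\le\ell^4\le\sigma^2R^2/\epsilon^2$, and there is nothing more to prove.
So assume $k\ge\ell^2$. The choice of $c_1$ ensures that
\begin{gather*}
\tau_0\le\tau,\qquad\Delta_0\le\epsilon\sqrt\ell,\qquad
r\le121h^2/\theta\le\ell^2/2 .
\end{gather*}
Therefore $\sigma^2\ge r\tau_0^2$ and $2r\le k\le k(\Delta_0)$. Since
$\gamma=8\theta\epsilon$, Theorem \ref{thmGeneral} gives
$\sN\ge c_1\ell k/(30\log(3k))$.
\end{proof}

\appendix

\section{Appendix: A Technical Lemma}

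We use three classical facts. First, a linear functional of a log-concave random
vector is log-concave \cite{Prekopa}. Second, if a probability measure has a
log-concave density with respect to $\mathcal N(0,\nu^2I)$, then its covariance
is at most $\nu^2I$ \cite[Theorem 5.1]{BL}. Third, there is an absolute constant
$K_0\ge1$ such that every log-concave real random variable $Y$ satisfies
\begin{gather}\label{borell}
\bE|Y|^j\le j!\,(K_0\,\bE|Y|)^j,\qquad j=1,2,\ldots.
\end{gather}
This is a form of Borell's lemma \cite{Borell}; see \cite[Section 2.4]{BGVV}.

\begin{lem}\label{lemTech}
Let $\mu$ have density proportional to $\exp(-\|x\|^2/(2\nu^2)-V(x))$, where
$V:\bR^d\to\bR$ is convex. Let $X\sim\mu$ and $y\in\bR^d$, and put
$Y=\langle y,X-\bE X\rangle$ and $w=\bE|Y|$. With $K=16K_0^2$, the following
hold.
\begin{itemize}
\item[(a)] $w\le\nu\|y\|$ and $\log\bE e^Y\le\nu^2\|y\|^2/2$.
\item[(b)] If $w\le1/K$, then $\log\bE e^Y\le Kw^2$.
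\item[(c)] $\log\bE e^{-\max\{Y,0\}}\le-\min\{w,1\}/K$.
\end{itemize}
\end{lem}

\begin{proof}
The covariance bound gives $w\le\nu\|y\|$. The function
$t\mapsto\log\bE e^{tY}$ and its derivative vanish at $0$. Its second derivative
is the variance of $Y$ under an exponential tilt of $\mu$. The covariance bound
applies to each tilt, so this variance is at most $\nu^2\|y\|^2$. This proves
(a).

If $w\le1/K$, then $K_0w\le1/2$. From $\bE Y=0$ and (\ref{borell}) we get
\begin{gather*}
\bE e^Y\le1+\sum_{j\ge2}(K_0w)^j\le1+2K_0^2w^2,
\end{gather*}
which proves (b).

For (c) we may assume $w>0$. Put $Y_+=\max\{Y,0\}$, so that $\bE Y_+=w/2$ and
$\bE Y_+^2\le2K_0^2w^2$. Let $t=\min\{w,1\}/(4K_0^2w)$, which is at most $1$.
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\begin{gather*}
\bE e^{-Y_+}\le\bE e^{-tY_+}\le1-\frac{tw}2+K_0^2t^2w^2\le1-\frac{tw}4
=1-\frac{\min\{w,1\}}K .
\end{gather*}
Taking logarithms gives (c).
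\end{proof}

\end{document}
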